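# A POWER LAW FOR MOVING PROXIMAL CENTERS IN LARGE GAUSSIAN MATRIX GAMES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Last-iterate solvers for zero-sum games come with linear rates, yet on a large game they can follow a power law over the whole observed horizon. We derive such a law and its exponents. The game is $n\times n$ with independent Gaussian payoffs, play starts from the uniform strategies, and $n$ tends to infinity before the iteration count $t$. The dynamics are projected gradient play with a moving proximal center, or optimistic gradient play, each with constant parameters in an explicit range. For both, the normalized distance to equilibrium is $\Theta(1/t)$. The residual is $O(t^{-3/2})$ and is not $o(t^{-3/2})$. The saddle gap, relative to its initial value, is $O(t^{-3/2})$. No method built from payoff products, projections, and coordinatewise Lipschitz maps improves the order $1/t$ of the distance. The exponents come from the constraints: at distance $\delta$, a fraction of order $\delta$ of the actions is about to enter or leave the support, and these actions dissipate energy at rate $\delta^3$.

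## 1 INTRODUCTION

A moving proximal center stabilizes gradient play by pulling the iterate toward a trailing average of itself (Sokota et al., 2023). Anonymous (2027) proves that this update converges linearly to an exact equilibrium when the center is slow enough. The same paper reports that on Leduc poker no linear phase can be identified, and that the saddle gap is fitted by a power of $t$ over hundreds of thousands of iterations. Its interventions do not remove this behavior, and its theory does not predict it.

The available bounds do not describe such a regime. Linear rates depend on an error-bound modulus that deteriorates with the game (Wei et al., 2021). Rates without a modulus are worst-case. Stationary linear methods with finite memory cannot improve on $t^{-1/2}$ (Golowich et al., 2020), and anchoring attains the optimal $t^{-1}$ (Yoon & Ryu, 2021; Cai & Zheng, 2023). We ask what the last iterate does on a typical large game.

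Linearization suggests an answer. A skew mode of small strength $\lambda$ decays at a rate proportional to $\lambda^2$. An error spread evenly over such modes would have distance $t^{-1/4}$ and residual $t^{-3/4}$. For Gaussian games this prediction is wrong. Changes of support never become negligible, and they raise the exponents to $1$ and $3/2$.

Our contributions concern square Gaussian matrix games, the uniform start, and the limit $n\to\infty$ at fixed $t$:

- We prove that the moving center, at any constant speed in an explicit window, has distance $\Theta(1/t)$, residual $O(t^{-3/2})$, and relative saddle gap $O(t^{-3/2})$. The residual bound is attained up to a constant in every interval $[T,T^2]$ with $T$ large. The same holds for optimistic gradient play with step size below $1/4$ (Theorem 6.2).
- We prove that every coordinatewise method has distance $\Omega(1/t)$ after $t$ rounds of payoff products (Theorem 6.3). Both unaccelerated dynamics are therefore order-optimal in distance within this class.
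- We prove that the mean-field dynamics have exponentially short memory, although they converge only polynomially (Proposition 5.2). This reduces the long-time analysis to Gaussian estimates.

## 2 RELATED WORK

The closest average-case analysis is that of Domingo-Enrich et al. (2021), for unconstrained bilinear games, where the dynamics are linear. For constrained games, Anagnostides & Sandholm (2024) prove smoothed linear rates whose time scale is polynomial in the dimension. These do not constrain a horizon that is fixed as the dimension grows. Berg & Engel (1998) describe the equilibria of large random games by the replica method. To our knowledge, no sharp convergence exponent was known for projected learning dynamics in these games.

Several tools are borrowed. The limit game repackages state evolution, and our transfer argument is the conditioning technique of Bolthausen (2014) and Bayati & Montanari (2011). The lower bound for all coordinatewise methods follows the idea of Celentano et al. (2020). The angle map in Appendix A is the arc-cosine kernel of Cho & Saul (2009), whose $1/t$ asymptotics are known from deep ReLU networks (Hayou et al., 2019). The energies follow Malitsky (2020) and Malitsky & Tam (2020), combined with the inner contraction of Anonymous (2027). The new part is the long-time analysis of Sections 5 and 6.

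## 3 PRELIMINARIES

**Gaussian games.** The payoff matrix $A$ is $n\times n$ with independent $N(0,1/n)$ entries, so $\|A\|_2\to2$. We multiply mixed strategies by $n$, which commutes with the updates below. The joint space $Z$ then consists of pairs $z=(x,y)$ of nonnegative vectors, each with mean one. Inner products and squared norms are averages over coordinates. We write $a_\pm=\max(\pm a,0)$, let $Z^\star$ be the equilibrium set, and put
$$
Fz=(-Ay,\;A^\top x),\qquad \operatorname{res}(z)=\|z-\Pi_Z(z-Fz)\|,\qquad \operatorname{NashConv}(z)=\max_i(Ay)_i-\min_j(A^\top x)_j .
$$

**The dynamics.** Let $\eta>0$ be the step size, $\tau$ the proximal weight, and $\beta$ the center speed. Set $h=\eta\tau$, $b=1-\beta$, and $f_t=Fz_t$. From $z_0=\mu_0=\mathbf 1$,
$$
z_{t+1}=\Pi_Z\!\left[\frac{z_t+h\mu_t-\eta\,(qf)_t}{1+h}\right],\qquad \mu_{t+1}=b\mu_t+\beta z_{t+1}. \tag{1}
$$
Here $(qf)_t=f_t+\omega(f_t-f_{t-1})$ and $f_{-1}=0$. Throughout, one of two cases is assumed.

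- **(MC) Moving center.** Here $\omega=0$, and
$$
\rho_{\rm in}:=\frac{\sqrt{1+4\eta^2}}{1+h}<1,\qquad 0<\beta\le\min\Big\{\frac14,\ \frac{1-\rho_{\rm in}}{\sqrt h}\Big\}. \tag{2}
$$
- **(OG) Optimistic gradient.** Here $\omega=1$, $h=0$, $\beta=1$, and $\eta<1/4$.

Case (MC) is the update of Anonymous (2027). At that paper's default $(\eta,\tau)=(0.2,0.5)$, the window (2) contains every speed up to $0.066$.

Put $v_t=z_{t+1}-z_t$ and $w_t=z_{t+1}-\mu_t$. For $t\ge1$ we have $z_t-\mu_t=bw_{t-1}$ and $v_t=w_t-bw_{t-1}$. The projection adds a constant on each player's coordinates and takes the positive part. Therefore
$$
v_t+hw_t+\eta\,(qf)_t=\eta\,\sigma_{t+1}, \tag{3}
$$
where $\sigma_t=s_t+\theta_t$, the *slack* $s_t$ is nonnegative, $s_tz_t=0$ coordinatewise, and $\theta_t$ is constant for each player.

**Coordinatewise methods.** Such a method builds a finite list of vectors, starting from $\mathbf 1$, by operations that do not depend on $n$. Each new vector is $F$ or $\Pi_Z$ applied to an earlier vector, or a Lipschitz function applied coordinate by coordinate to earlier vectors. A vector has *depth* $t$ if every chain of operations leading to it contains at most $t$ products with $F$. The iterate $z_t$ has depth $t$.

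Constants $c,C>0$, and those hidden in $\lesssim$ and $\asymp$, depend only on the parameters in (1).

## 4 THE LIMIT GAME

This section replaces the random game by one deterministic game on a Hilbert space. A vector becomes a random variable, which represents a typical coordinate of either player. Proofs are in Appendix A.

Let $\mathcal F_0$ be the trivial $\sigma$-algebra, and write $H_k=L^2(\mathcal F_k)$ and $H_{-1}=\{0\}$. Inductively, let $\ell$ map an orthonormal basis of $H_k\ominus H_{k-1}$ to fresh independent standard Gaussians, and let $\mathcal F_{k+1}$ be generated by $\ell(H_k)$. On the closure $H$ of $\bigcup_kH_k$, the map $\ell$ is a linear isometry whose values are centered and jointly Gaussian. The *limit game* is
$$
F=\ell-\ell^*,\qquad Z=\{z\in H:\ z\ge0,\ \mathbb Ez=1\}.
$$
This $F$ is skew and $\|F\|\le2$. The dynamics (1), and every coordinatewise method, can be run in $H$. From now on, finite-dimensional vectors carry a superscript $(n)$.

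**Lemma 4.1 (The limit equilibrium).**

*(a) There is $z^\star\in Z$ such that, with $g^\star=\ell z^\star$,*
$$z^\star=\sqrt2\,(g^\star)_-,\qquad s^\star:=Fz^\star=(g^\star)_+,\qquad\|z^\star\|^2=\pi .$$

*(b) Every bounded sequence in $Z$ along which $\|(Fz)_-\|\to0$ converges to $z^\star$ in norm.*

*(c) The numbers $d_t=\operatorname{dist}(z^\star,H_t)$ are positive, and $t\,d_t\to3\pi\sqrt{\pi/2}$.*

The next lemma imposes no sign condition on $\sigma_t$. It therefore applies to differences of trajectories.

**Lemma 4.2 (Energy).** *Let $F$ be any skew operator of norm at most $2$. Suppose $(z_t,\mu_t,\sigma_t)$ satisfies the center recursion in (1) for $t\ge0$ and (3) for $t\ge1$. Define*
$$
\mathcal W_t=\begin{cases}2\eta\langle\sigma_{t+1},z_t\rangle+\dfrac{2\eta}{1-\rho_{\rm in}}\langle\sigma_{t+1}-\sigma_t,v_t\rangle&\text{in case (MC)},\\[2mm] 2\eta\langle\sigma_{t+1},z_{t+1}\rangle&\text{in case (OG)}.\end{cases}
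$$
*There is a quadratic form $\mathcal E_t$ in $(z_t,\mu_t,v_{t-1},w_{t-1})$ such that, for $t\ge2$,*
$$
\|z_t\|^2+\|\mu_t\|^2\lesssim\mathcal E_t\lesssim\|z_t\|^2+\|w_{t-1}\|^2+\|w_{t-2}\|^2,
$$
$$
-C\sum_{j=t-2}^{t}\|w_j\|^2\ \le\ \mathcal E_{t+1}-\mathcal E_t-\mathcal W_t\ \le\ -c\|w_t\|^2. \tag{4}
$$

For the trajectory in the limit game, write $\delta_t=\|z_t-z^\star\|$, $r_t=\operatorname{res}(z_t)$, and $g_t=\ell z_t$. Let $\mathcal E^\star_t$ be the energy of $(z_t-z^\star,\mu_t-z^\star,\sigma_t-s^\star)$.

**Proposition 4.3 (Convergence).** *For $t\ge2$,*
$$
\mathcal E^\star_{t+1}\le\mathcal E^\star_t-c\|w_t\|^2-2\eta\langle s^\star,z_{t+\omega}\rangle, \tag{5}
$$
$$
r_t+|\theta_t|+\|s_t-f_t\|\lesssim\|w_{t-1}\|+\|w_{t-2}\|, \tag{6}
$$
$$
\|w_t\|\le(b+2\eta\omega)\|w_{t-1}\|+Cr_t. \tag{7}
$$
*Moreover $w_t\to0$, $z_t\to z^\star$, and $s_t\to s^\star$ in norm.*

**Proposition 4.4 (Transfer to finite games).**

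*(a) For every vector $u$ of a coordinatewise method, $\|u^{(n)}\|\to\|u\|$ and $\operatorname{dist}(u^{(n)},Z^\star)\to\|u-z^\star\|$ in probability.*

*(b) Fix $t$. The Gaussian vector $(g_0,\dots,g_t)$ is nondegenerate, and $f_t$ is a Lipschitz function of it. There is a coupling with independent copies $\zeta_1,\dots,\zeta_{2n}$ of this vector such that, uniformly in $i$,*
$$
\big|(f_t^{(n)})_i-f_t(\zeta_i)\big|\le o_{\mathbb P}(1)\,(1+|\zeta_i|).
$$

## 5 SHORT MEMORY

Each coordinate is driven by a Gaussian field and by the opponent's reaction to that coordinate's past. This section shows that the reaction forgets the past exponentially fast. Proofs are in Appendix B.

Gaussian integration by parts gives
$$
f_t=g_t+\sum_{j<t}R(t,j)\,z_j,\qquad R(t,j)=-\mathbb E\,\frac{\partial z_t}{\partial g_j}. \tag{8}
$$
We treat $R$ and $q$ as lower triangular matrices acting on sequences. For any sequence $p_t\in[0,1]$, consider the scalar system
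$$
(1+h)a_{t+1}=p_{t+1}\big[a_t+h\bar a_t-\eta\,(qRa)_t+\iota_t\big],\qquad \bar a_{t+1}=b\bar a_t+\beta a_{t+1}. \tag{9}
$$
Write $a=\Gamma_p\iota$ for its solution with input $\iota$ and zero initial data. By Proposition 4.4(b), the kink of the positive part is hit with probability zero. Differentiating (1) therefore gives
$$
R=\eta\,\mathbb E[\Gamma_p]\,q\qquad\text{for }p_t=\mathbf 1\{z_t>0\}. \tag{10}
$$

The stationary version of this equation is governed by
$$
\Lambda(\xi)=1+h-\xi-\frac{h\beta\xi}{1-b\xi},\qquad\psi(\xi)=\xi\big(1+\omega(1-\xi)\big).
$$

**Lemma 5.1 (Symbol).** *If $|\xi|\le1$, $\xi\ne1$, $\lambda\in[0,2]$, and $\nu\in\mathbb R$, then $\Lambda(\xi)^2+\lambda^2\eta^2\psi(\xi)^2+\nu^2\ne0$.*

**Proposition 5.2 (Short memory).** *There is $\rho\in(b,1)$ such that, for all $t>j\ge0$ and all sequences $p$ in $[0,1]$,*
$$|R(t,j)|+|\Gamma_p(t,j)|\le C\rho^{\,t-j}.$$

Fix $\bar\rho\in(\rho,1)$ and define the *recent speed* by
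$$
\varepsilon_0=1,\qquad\varepsilon_{t+1}=\bar\rho\,\varepsilon_t+\|w_t\|.
$$
Up to this speed, the iterate satisfies the same identities as the equilibrium.

**Corollary 5.3 (Gaussian shape).** *For $t\ge1$, almost surely,*
$$
\big|z_t-\sqrt2\,(g_t)_-\big|+\big|s_t-(g_t)_+\big|+\big|f_t-(g_t)_+\big|\le\Xi_t .
$$
*Here $\Xi_t$ is a finite nonnegative combination of $1$ and absolute values of standard Gaussians in the span of $g_0,\dots,g_t$. Its coefficients sum to at most $C\varepsilon_t$.*

## 6 THE POWER LAW

The inner product $\langle s_i,z_j\rangle$ involves only actions that are unused at time $i$ and used at time $j$. Corollary 5.3 shows that it is cubic in the distance, up to the recent speed. Proofs are in Appendix C.

**Lemma 6.1 (Changes of support).** *For all indices at least $1$:*

*(a) $\delta_t^3\lesssim\langle s^\star,z_t\rangle+\varepsilon_t^2$;*

*(b) $\langle s_i,z_j\rangle\lesssim\|z_i-z_j\|^3+\varepsilon_i^2+\varepsilon_j^2$;*

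*(c) $\langle s_i,z_j\rangle\lesssim\varepsilon_t^{2.9}$ when $i,j\in\{t-2,t-1,t\}$.*

Part (a) and inequality (5) force the squared distance to fall at rate $\delta_t^3$. Part (c) makes the speed almost monotone. Part (b) limits how fast two time shifts of the trajectory can merge, which gives sharpness.

**Theorem 6.2 (Power law).** *Run (1) from the uniform start on the $n\times n$ Gaussian game, in case (MC) or (OG). For each fixed $t\ge1$, as $n\to\infty$,*
$$
\operatorname{dist}(z_t^{(n)},Z^\star)\to\delta_t,\qquad\operatorname{res}(z_t^{(n)})\to r_t\qquad\text{in probability}.
$$
*There are constants $c,C,T_0$, depending only on the parameters in (1), with the following properties.*

*(i) $c/t\le\delta_t\le C/t$ for every $t\ge1$.*

*(ii) $r_t\le Ct^{-3/2}$ for every $t\ge1$. For every integer $T\ge T_0$, some $t\in[T,T^2]$ has $r_t\ge ct^{-3/2}$.*

*(iii) For each fixed $t\ge1$, with probability tending to one,*
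$$\operatorname{NashConv}(z_t^{(n)})\le C\,t^{-3/2}\operatorname{NashConv}(z_0^{(n)}).$$

In particular, no linear rate holds uniformly in the size of the game. Within the window (2), the step size, the proximal weight, and the center speed affect only the constants.

**Theorem 6.3 (Optimality in distance).** *Let $u$ be a vector of depth $t$ in any coordinatewise method. On the Gaussian game, $\operatorname{dist}(u^{(n)},Z^\star)$ converges in probability to a limit that is at least $d_t$, where $d_t\sim3\pi\sqrt{\pi/2}\,/\,t$.*

## 7 CONCLUSION

On large Gaussian games, moving centers and optimistic gradients follow the same power law. Changes of support set its exponents, and they make both methods order-optimal in distance among coordinatewise methods.

The scope has three limits. The results concern square matrix games, so they supply a mechanism for power laws but do not compute the exponent observed on Leduc. The limit $n\to\infty$ comes first, so the onset of the linear phase at finite $n$ is not located. Finally, the residual bound is proved sharp along a sequence of times, and for the saddle gap only the upper bound is proved.

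## AI USE AND REPRODUCIBILITY STATEMENT

This paper, including its proofs, was written by an AI system. It reports no experiments. The proofs are in Appendices A to C.

## A PROOFS FOR SECTION 4

### Proof of Lemma 4.1 (the limit equilibrium)

For standard Gaussians $g,g'$ with correlation $\cos\alpha$, integration in polar coordinates gives
$$
\mathbb E[g_+g'_-]=\frac{\sin\alpha-\alpha\cos\alpha}{2\pi},\qquad 2\,\mathbb E[g_-g'_-]=\cos\alpha+\frac{\sin\alpha-\alpha\cos\alpha}{\pi}=:\cos\Theta(\alpha). \tag{11}
$$
Thus $Mu:=\sqrt2\,(\ell u)_-$ preserves norms and turns an angle $\alpha$ into $\Theta(\alpha)$. The function $\Theta$ is continuous and increasing, with $0<\Theta(\alpha)<\alpha$ on $(0,\pi]$. Also $\Theta(\alpha)=\alpha-\alpha^2/(3\pi)+O(\alpha^3)$. Its iterates therefore satisfy $\Theta^k(\alpha)\sim3\pi/k$ for every $\alpha\in(0,\pi]$.

*(a)* The angle between $M^k\mathbf 1$ and $M^{k+j}\mathbf 1$ is at most $\Theta^k(\pi)$. Hence $\sqrt\pi\,M^k\mathbf 1$ converges to a fixed point $z^\star$ of norm $\sqrt\pi$. Its mean is $\sqrt2\,\mathbb E(g^\star)_-=1$. Since $\mathbb E[g_-g']=-\frac12\mathbb E[gg']$ for centered jointly Gaussian variables, $\ell^*z^\star=-z^\star/\sqrt2$. So $Fz^\star=g^\star+(g^\star)_-=(g^\star)_+$.

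*(b)* For a term $z$ of the sequence, put $g=\ell z$ and $y=-\ell^*z$, so that $Fz=g+y$. Since $z\ge0$,
$$
\|y\|^2=-\langle z,\ell y\rangle\le\langle z,(\ell y)_-\rangle\le\|z\|\,\|y\|/\sqrt2. \tag{12}
$$
Thus $\|y\|\le\|z\|/\sqrt2=\|g_-\|$. On the other hand,
$$\langle y,g_-\rangle=\langle Fz,g_-\rangle+\|g_-\|^2\ge\|g_-\|^2-o(1).$$
It follows that $y=g_-+o(1)=Mz/\sqrt2+o(1)$. The first inequality in (12) now gives $\langle z,M^2z\rangle\ge\|z\|^2-o(1)$, so $z-M^2z\to0$.

The angle $\alpha$ between $z$ and $z^\star$ consequently satisfies $\alpha\le\Theta(\Theta(\alpha))+o(1)$, and so tends to zero. On bounded subsets of $Z$, angle and distance are comparable, because all elements have mean one.

*(c)* Let $z^{[k]}=\mathbb E[z^\star\mid\mathcal F_k]$ and $\cos\alpha_k=\|z^{[k]}\|^2/\pi$. In the decomposition $g^\star=\ell z^{[k]}+\ell(z^\star-z^{[k]})$, the first term is $\mathcal F_{k+1}$-measurable and the second is independent of $\mathcal F_{k+1}$. Resample the second term to obtain $g'$, whose correlation with $g^\star$ is $\cos\alpha_k$. Then
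$$\|z^{[k+1]}\|^2=2\,\mathbb E[(g^\star)_-g'_-]=\pi\cos\Theta(\alpha_k).$$
So $\alpha_{k+1}=\Theta(\alpha_k)$, with $\alpha_0=\arccos(1/\pi)$. The claim follows from $d_k^2=\pi(1-\cos\alpha_k)$. ∎

### Proof of Lemma 4.2 (energy)

*Case (MC).* Let $V_t=\|z_t\|^2+(h/\beta)\|\mu_t\|^2$. Expanding squares gives
$$
2\langle v_t+hw_t,z_t\rangle=V_{t+1}-V_t+hb\|w_t\|^2+h\|z_t-\mu_t\|^2-(1+h)\|v_t\|^2. \tag{13}
$$
By (3) and skewness, the left side equals $2\eta\langle\sigma_{t+1},z_t\rangle$. Subtracting consecutive instances of (3) gives
$$
(1+h)v_t=(I-\eta F)v_{t-1}+h\beta w_{t-1}+\eta(\sigma_{t+1}-\sigma_t). \tag{14}
$$
Put $\kappa=\sqrt{1+4\eta^2}$, which bounds $\|I-\eta F\|$. Put also $\gamma=1+h-\kappa$ and $I_t=\eta\langle\sigma_{t+1}-\sigma_t,v_t\rangle$. Pair (14) with $v_t$, and apply Young's inequality and then Cauchy–Schwarz:
$$
(1+h)\|v_t\|^2\le\frac{(\kappa\|v_{t-1}\|+h\beta\|w_{t-1}\|)^2}{1+h}+2I_t\le\kappa\|v_{t-1}\|^2+\frac{h^2\beta^2}{\gamma}\|w_{t-1}\|^2+2I_t .
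$$
Subtract $\kappa\|v_t\|^2$, divide by $1-\rho_{\rm in}=\gamma/(1+h)$, and use (2):
$$
(1+h)\|v_t\|^2\le\frac{\kappa\big(\|v_{t-1}\|^2-\|v_t\|^2\big)+2I_t}{1-\rho_{\rm in}}+h\|w_{t-1}\|^2 .
$$
Define
$$\mathcal E_t=V_t+\frac{\kappa}{1-\rho_{\rm in}}\|v_{t-1}\|^2+h(1-b^2)\|w_{t-1}\|^2 .$$
With (13) we obtain $\mathcal E_{t+1}-\mathcal E_t-\mathcal W_t\le-h(b+b^2-1)\|w_t\|^2$, and $b+b^2-1\ge5/16$.

By (13) and (14), the same difference is a bounded quadratic form in $w_t,w_{t-1},w_{t-2}$. This gives the lower bound in (4). The bounds on $\mathcal E_t$ follow from $\mu_t=z_t-bw_{t-1}$.

*Case (OG).* Here $\mu_t=z_t$ and $w_t=v_t$. Define
$$\mathcal E_t=\|z_t\|^2-2\eta\langle Fv_{t-1},z_t\rangle+\tfrac12\|v_{t-1}\|^2 .$$
Pairing (3) with $2z_{t+1}$ gives
$$
\mathcal E_{t+1}-\mathcal E_t-\mathcal W_t=-\tfrac12\|v_t\|^2-\tfrac12\|v_{t-1}\|^2-2\eta\langle Fv_{t-1},v_t\rangle .
$$
All claims follow from $2\eta\|F\|\le4\eta<1$. ∎

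### Proof of Proposition 4.3 (convergence)

The constant triple $(z^\star,z^\star,s^\star)$ satisfies (3) for $t\ge1$, so Lemma 4.2 applies to the difference. The constants $\theta_t$ drop out of $\mathcal W_t$, since differences of points of $Z$ have mean zero. By complementarity,
$$
\langle s_{t+1}-s^\star,z_j-z^\star\rangle\le\langle s_{t+1},z_j\rangle-\langle s^\star,z_j\rangle,\qquad\langle s_{t+1}-s_t,v_t\rangle\le-\langle s_{t+1},z_t\rangle\le0 .
$$
Taking $j=t+\omega$ gives $\mathcal W_t\le-2\eta\langle s^\star,z_{t+\omega}\rangle$ in both cases. This proves (5). Hence $z_t$ is bounded and $w_t\to0$.

By (3), $\|\sigma_t-f_t\|\lesssim\|w_{t-1}\|+\|w_{t-2}\|$. Since $\theta_t=\langle\sigma_t-f_t,z_t\rangle$ and $z_t=\Pi_Z(z_t-\sigma_t)$, we obtain (6). In particular $(f_t)_-\to0$. Lemma 4.1(b) gives $z_t\to z^\star$, and then (6) gives $s_t\to s^\star$.

For (7) in case (MC), put $y=z_t-\eta f_t/(1+h)$, $d=z_t-\mu_t$, and $\alpha=h/(1+h)$. Then
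$$
w_t=(1-\alpha)d+\big[(I-\Pi_Z)y-(I-\Pi_Z)(y-\alpha d)\big]+(\Pi_Zy-z_t).
$$
The map $I-\Pi_Z$ is nonexpansive, so the first two terms have total norm at most $\|d\|=b\|w_{t-1}\|$. The last is controlled by the standard inequality $\|z-\Pi_Z(z-aFz)\|\le\max(1,a)\operatorname{res}(z)$, valid for $z\in Z$ and $a>0$. In case (OG), nonexpansiveness gives $\|v_t\|\le r_t+2\eta\|v_{t-1}\|$ directly. ∎

### Proof of Proposition 4.4 (transfer)

*Products in the limit.* Let $u_0,u_1,\dots$ be the vectors to which the method applies $F$. By induction, $u_k$ is a Lipschitz function of $\ell u_0,\dots,\ell u_{k-1}$, and Gaussian integration by parts places $\ell^*u_k$ in the span of $u_0,\dots,u_{k-1}$.

Suppose first that the $u_k$ are linearly independent. Let $\hat u_k$ be their Gram–Schmidt vectors, and put $\zeta^k=\ell\hat u_k$. These are independent standard Gaussians, and
$$
F\hat u_k=\zeta^k-\sum_{j<k}\langle F\hat u_j,\hat u_k\rangle\,\hat u_j. \tag{15}
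$$

*Coupling.* We construct independent copies $\zeta_i$ of $(\zeta^k)_k$, one entry at a time. We show that every vector $u$ of the method satisfies
$$|u^{(n)}_i-u(\zeta_i)|\le o_{\mathbb P}(1)(1+|\zeta_i|)\quad\text{uniformly in }i. \tag{16}$$
By the law of large numbers, (16) implies convergence of inner products on each player's half. It is preserved by Lipschitz maps and by linear combinations with convergent coefficients. It is also preserved by $\Pi_Z$. Indeed, $\theta\mapsto\mathbb E(u+\theta)_+$ is strictly increasing where positive, so the empirical thresholds converge.

It remains to treat products. Let $\hat x_k,\hat y_k$ be the Gram–Schmidt vectors of the two halves of the $u_k^{(n)}$. They satisfy (16), because the limiting Gram matrix is nonsingular. Conditionally on the products already revealed, $A$ is a fresh Gaussian matrix on the orthogonal complements of the queried vectors. Thus, for fresh standard Gaussian vectors $\zeta_x^k,\zeta_y^k\in\mathbb R^n$,
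$$
-A\hat y_k=\zeta^k_x-\sum_{j<k}\big(\langle A^\top\hat x_j,\hat y_k\rangle+\langle\zeta_x^k,\hat x_j\rangle\big)\hat x_j,
$$
$$
A^\top\hat x_k=\zeta^k_y-\sum_{j\le k}\big(\langle-A\hat y_j,\hat x_k\rangle+\langle\zeta_y^k,\hat y_j\rangle\big)\hat y_j .
$$
In each sum the first inner product tends to $\langle F\hat u_j,\hat u_k\rangle$, which vanishes for $j=k$. The second is $O_{\mathbb P}(n^{-1/2})$. Comparison with (15) proves (16).

If some $u_k$ lies in the span of its predecessors, replace $Fu_k$ by the corresponding combination of earlier products. This changes later vectors by $o_{\mathbb P}(1)$ in norm, since $\|A\|_2\le3$ with probability tending to one. Norms therefore converge for every method.

For the dynamics (1), no replacement is needed. If $z_0,\dots,z_t$ are linearly independent, then $g_t$ has positive variance given $g_0,\dots,g_{t-1}$. Now $z_{t+1}=(X-ag_t)_+$, where $a>0$ and $X$ is a function of $g_0,\dots,g_{t-1}$. So $z_{t+1}$ is not a function of these earlier variables, whereas $z_0,\dots,z_t$ are. Induction and (16) prove (b).

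*Exact equilibria.* We use Gordon's comparison inequality in the form of Thrampoulidis et al. (2015). Let $S,U\subset\mathbb R^n$ be compact sets of unit vectors in our normalized norm, let $\phi$ be continuous, and let $g,g'$ be independent standard Gaussian vectors. For every real $a$,
$$
\mathbb P\Big[\min_{y\in S}\max_{u\in U}\langle u,Ay\rangle+\phi(y,u)<a\Big]\le2\,\mathbb P\Big[\min_{y\in S}\max_{u\in U}\langle g,u\rangle-\langle g',y\rangle+\phi(y,u)\le a\Big].
$$
Let $U$ consist of all nonnegative unit vectors, and take $S\subseteq U$. Take $\phi=\nu\bar y\bar u$, where bars denote means and $\nu\ge0$. On the right, choose $u$ proportional to $(g+\nu\bar y)_+$. We have
$$
\|(g+\nu\bar y)_+\|^2\ge\|g_+\|^2+2\nu\bar y\,\overline{g_+},\qquad\langle g',y\rangle\le\|g'_+\|\Big(1-\tfrac12\big(\bar y-\overline{g'_+}/\|g'_+\|\big)^2\Big).
$$
So, uniformly in $y$, the inner maximum on the right is at least
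$$
\sqrt{\tfrac12+\nu\bar y\sqrt{2/\pi}}-\sqrt{\tfrac12}+\frac{(\bar y-\pi^{-1/2})^2}{2\sqrt2}-o_{\mathbb P}(1). \tag{17}
$$

For $\nu>0$, the deterministic part of (17) has a positive minimum over $\bar y\in[0,1]$. Hence, with probability tending to one, no strategy satisfies $Ay\le-\nu\mathbf 1$. By the symmetry $A\mapsto-A^\top$, the value $\min_y\max_i(Ay)_i$ tends to zero in probability.

Next take $\nu=0$ and $S=\{y\in U:|\bar y-\pi^{-1/2}|\ge a'\}$ for small $a'>0$, and rescale to mean one. We find that for every $\epsilon>0$ there is $\epsilon'>0$ such that, with probability tending to one, every strategy with $\|(Ay)_+\|\le\epsilon'$ has $|\|y\|^2-\pi|\le\epsilon$.

These strategies form a convex set. By the parallelogram law, its squared diameter is at most $8\epsilon$. With probability tending to one, it contains every optimal strategy. For large fixed $T$ it also contains the second half of $z_T^{(n)}$, because $(f_T)_-\to0$. The same holds for the other player.

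Thus all of $Z^\star$ lies within $\sqrt{8\epsilon}$ of $z_T^{(n)}$. Running the given method alongside (1) yields $\|u^{(n)}-z_T^{(n)}\|\to\|u-z_T\|$. Letting $T\to\infty$ and $\epsilon\to0$ proves (a). ∎

## B PROOFS FOR SECTION 5

### Proof of Lemma 5.1 (symbol)

Suppose the expression vanishes. Then $\xi\ne0$. Let
$$J=\begin{pmatrix}0&1\\-1&0\end{pmatrix},\qquad N=i\nu\begin{pmatrix}1&0\\0&-1\end{pmatrix}.$$
The matrix $\lambda\eta\psi J+N$ has trace zero and square $\Lambda^2I$. It therefore has a unit eigenvector $e$ with eigenvalue $-\Lambda$.

*Case (OG).* The sequence $z_t=\xi^{-t}e$ satisfies (3) on $\mathbb C^2$, viewed as a real Hilbert space, with $F=\lambda J$ and $\eta\sigma_t=-Nz_t$. Here $\mathcal W_t=0$ and $\mathcal E_{t+1}=|\xi|^{-2}\mathcal E_t\ge\mathcal E_t$. By (4), $v_t=0$. Hence $\xi=1$, a contradiction.

*Case (MC).* The eigenvector equation reads
$$
(1+h+N)e=\xi(I-\lambda\eta J)e+\frac{h\beta\xi}{1-b\xi}\,e .
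$$
Taking norms gives $1+h\le\sqrt{1+4\eta^2}+h\beta/|1-b\xi|$. By (2),
$$|1-b\xi|\le\frac{\sqrt h}{1+h}\le\frac12,$$
so $\operatorname{Re}(b\xi)\ge1/2$.

Apply the algebraic identity (13) to the scalars $z_t=\xi$, $z_{t+1}=1$, and $\mu_t=\beta\xi/(1-b\xi)$. With $w=(1-\xi)/(1-b\xi)\ne0$, we have $z_t-\mu_t=b\xi w$, $v_t=(1-b\xi)w$, and $V_t=|\xi|^2V_{t+1}$. Hence
$$
2\operatorname{Re}(\Lambda\bar\xi)\ge h|w|^2\Big(b+|b\xi|^2-\frac1{1+h}\Big)>0 .
$$
Also $\operatorname{Re}\Lambda\ge0$ on the closed disk, and $\operatorname{Im}\Lambda=-(1+h\beta/|1-b\xi|^2)\operatorname{Im}\xi$. So $\operatorname{Re}(\Lambda\xi)\ge0$. Dividing the assumed equation by $\Lambda\xi$ gives
$$
0=\frac{\Lambda}{\xi}+\lambda^2\eta^2\frac{\xi}{\Lambda}+\frac{\nu^2}{\Lambda\xi}.
$$
The right side has positive real part, a contradiction. ∎

### Proof of Proposition 5.2 (short memory)

We identify a power series in $\xi$ with the corresponding lower triangular Toeplitz matrix.

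*The stationary kernel.* By Lemma 5.1, and by direct evaluation at $\xi=1$, the function $\Lambda^2+2\eta^2\psi^2$ avoids $(-\infty,0]$ on the closed unit disk. With the principal square root, define
$$
K=\tfrac12\Big(\Lambda+\sqrt{\Lambda^2+2\eta^2\psi^2}\Big),\qquad R_0=\frac{\eta\psi}{2K},\qquad m=\sqrt2\,R_0 .
$$
Since $\operatorname{Re}\Lambda\ge0$, there is $\rho_1<1$ such that $K$ is analytic with $\operatorname{Re}K\ge c$ on $|\xi|\le1/\rho_1$. Moreover $K=\Lambda+\eta\psi R_0$, $m(0)=0$, and $m(1)=1$.

If $m(\xi)=e^{i\varphi}$, then
$$\Lambda=\frac{\eta\psi}{\sqrt2}\Big(\frac1m-m\Big)=-i\sqrt2\,\eta\psi\sin\varphi,$$
and Lemma 5.1 forces $\xi=1$. By connectedness, $|m|<1$ on the rest of the closed disk. Thus $1+m(\xi)m(\xi')$ has no zero on the closed bidisk. We may therefore fix $\rho\in(\max\{\rho_1,b\},1)$ such that
$$
\frac1{1+m(\xi)m(\xi')}=\sum_{i,k\ge0}c_{ik}\,\xi^i\xi'^k,\qquad\sum_{i,k}|c_{ik}|\,\rho^{-i-k}<\infty. \tag{18}
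$$

*Arbitrary switching.* Let $\Gamma_p^0$ be the solution operator of (9) with $R_0$ in place of $R$. Since $p_{t+1}\in[0,1]$, its solutions satisfy
$$a_{t+1}\big((Ka)_{t+1}-\iota_t\big)\le0 .$$
Take a unit impulse at time $j$. Multiply by $\rho_1^{-2(t+1-j)}$ and sum up to any finite time. Parseval's identity and $\operatorname{Re}K(\xi/\rho_1)\ge c$ give
$$c\sum_t\rho_1^{-2(t-j)}a_t^2\le\rho_1^{-2}|a_{j+1}|.$$
Hence $|\Gamma^0_p(t,j)|\le C\rho_1^{t-j}$ for every $p$. For $p\equiv1$ the operator is $\Gamma_1^0=\xi/K$, and for $p\equiv0$ it is zero.

*Late columns.* Restrict all matrices to indices at least $T$. This is consistent with (9) and (10), because column $j$ of $\Gamma_p$ involves only columns of $R$ with index greater than $j$. Use the submultiplicative seminorms
$$
\|X\|_k=\sum_{i=0}^k\rho^{-i}\sup_{j\ge T}|X(j+i,j)| .
$$
Let $p_t=\mathbf 1\{z_t>0\}$ and $P=\mathbf 1\{g^\star<0\}$. By Proposition 4.3, $z_t-s_t\to z^\star-s^\star$, and the limit has no atom at zero. Hence $\pi_T:=\sup_{t>T}\mathbb P[p_t\ne P]\to0$. It follows that
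$$
\mathbb E\big|\Gamma_p^0(j+i,j)-P\,\Gamma^0_1(j+i,j)\big|\le C\rho_1^i\,i\,\pi_T\qquad(j\ge T). \tag{19}
$$

Put $X=R-R_0$. Then $\Gamma_p=\Gamma_p^0-\eta\Gamma_p^0qX\Gamma_p$. The matrices $\Gamma^0_p$ are strictly lower triangular. So, if $\|X\|_k$ is below a fixed small constant, the Neumann series gives
$$
\big\|\Gamma_p-\Gamma_p^0+\eta\Gamma_p^0qX\Gamma_p^0\big\|_{k+1}\le C\|X\|_k^2 .
$$
Insert this into (10). Using (19), $\mathbb EP=1/2$, and $\eta\Gamma_1^0q=2R_0$, we obtain
$$
\|X+mXm\|_{k+1}\le C\pi_T+C\|X\|_k^2 .
$$
Left and right multiplication by the shift matrix commute. By (18), the map $X\mapsto X+mXm$ therefore has an inverse that is bounded in every $\|\cdot\|_k$, uniformly in $k$ and $T$. Thus
$$\|X\|_{k+1}\le C'\pi_T+C'\|X\|_k^2,\qquad\|X\|_0=0 .$$
Fix $T$ large. Induction gives $\|X\|_k\le2C'\pi_T$ for all $k$. Consequently $\|R\|_k$ and $\|\Gamma_p\|_k$ are bounded uniformly in $k$ and in all sequences $p$ in $[0,1]$.

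*Early columns.* Use downward induction on $j<T$. The sequence $a=\Gamma_p(\cdot,j)$ is bounded up to time $T$, uniformly in $p$. In (9), treat its values up to time $T$ as an additional input for later times. They enter through $a_T$, through $b^{t-T}\bar a_T$, and through columns $j+1,\dots,T$ of $R$. This input is $O(\rho^t)$ by induction. The bound for late columns then gives $a_t=O(\rho^t)$, and (10) gives $R(t,j)=O(\rho^t)$. ∎

### Proof of Corollary 5.3 (Gaussian shape)

For $j\le t$ we have $\varepsilon_j\le\bar\rho^{-(t-j)}\varepsilon_t$. Since $\|v_j\|\lesssim\varepsilon_{j+1}$, it follows that
$$
\|g_j-g_t\|=\|z_j-z_t\|\lesssim\bar\rho^{-(t-j)}\varepsilon_t. \tag{20}
$$
Let $\chi_t=\sum_{j<t}R(t,j)$. By (6), (8), (20), and Proposition 5.2,
$$\|s_t-\chi_tz_t-g_t\|\lesssim\varepsilon_t .$$
Taking means shows that $\chi_t\to\mathbb Es^\star=1/\sqrt2$. Once $\chi_t>0$, taking negative parts gives $\|\chi_tz_t-(g_t)_-\|\lesssim\varepsilon_t$. Since $\|(g_t)_-\|=\|z_t\|/\sqrt2$ and $\|z_t\|\ge1$,
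$$
|\chi_t-1/\sqrt2|\lesssim\varepsilon_t. \tag{21}
$$
The finitely many earlier times are absorbed in the constant, because $\varepsilon_t>0$.

Fix $t$, and put $\tilde z=\sqrt2\,(g_t)_-$ and $\tilde s=(g_t)_+$. Then $\tilde s=g_t+\tilde z/\sqrt2$ and $\tilde z=(\tilde z-\eta\tilde s/(1+h))_+$. Set $a_j=z_j-\tilde z$ and $\bar a_j=\mu_j-\tilde z$. By (8),
$$
f_j-\tilde s=(Ra)_j+(g_j-g_t)+(\chi_j-1/\sqrt2)\,\tilde z. \tag{22}
$$
A difference of two positive parts equals the difference of their arguments times a number in $[0,1]$. So, at each sample point, $(a,\bar a)$ solves (9) for some sequence $p$.

Put $e_j=|g_j-g_t|+\varepsilon_j(1+|g_t|)$ and $e_{-1}=0$. By (6), (21), and (22), the input at time $j<t$ is $O(e_{j-1}+e_j+e_{j+1})$. The initial data $a_0=\bar a_0=1-\tilde z$ and the convention $f_{-1}=0$ add an input $O(\rho^j(1+|g_t|))=O(e_j)$. Proposition 5.2 gives, for $k\le t$,
$$
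|a_k|\lesssim\sum_{j\le k}\rho^{k-j}e_j,\qquad|\bar a_k|+|f_k-\tilde s|\lesssim\sum_{j\le k}(k-j+1)\rho^{k-j}e_j .
$$
By (3), the second bound with $k=t$ also holds for $|s_t-\tilde s|$. Take
$$\Xi_t=C\sum_{j\le t}(t-j+1)\rho^{t-j}e_j .$$
Its coefficients sum to $O(\varepsilon_t)$, by (20) and $\rho<\bar\rho$. ∎

## C PROOFS FOR SECTION 6

### Proof of Lemma 6.1 (changes of support)

Let $g,D$ be centered and jointly Gaussian, with $\|g\|\ge1$. In the Gaussian plane that they span, the event $|g|\le2|D|$ lies in a double cone of angle $O(\|D\|)$. Hence
$$
\mathbb E\big[D^2\mathbf 1\{|g|\le2|D|\}\big]\lesssim\|D\|^3. \tag{23}
$$

*(a)* Restrict to the event $g_t<0$ and apply Corollary 5.3:
$$
\langle s^\star,z_t\rangle\ge\sqrt2\,\mathbb E[(g^\star)_+(g_t)_-]-\|\Xi_t\|\,\big\|(g^\star)_+\mathbf 1\{g_t<0\}\big\|.
$$
The first term is at least $c\delta_t^3$ by (11). The last norm is $O(\delta_t^{3/2})$, by (23) with $D=g^\star-g_t$. So $\langle s^\star,z_t\rangle\ge c\delta_t^3-C\varepsilon_t\delta_t^{3/2}$, and Young's inequality gives the claim.

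*(b)* On the event $s_iz_j>0$ we have $z_i=0$ and $s_j=0$. Corollary 5.3 then gives $(g_i)_-\le\Xi_i$ and $(g_j)_+\le\Xi_j$. Consequently
$$s_i\le g_i+2\Xi_i,\qquad z_j/\sqrt2\le-g_j+2\Xi_j .$$
With $Y=|g_i-g_j|+2\Xi_i+2\Xi_j$, it follows that
$$
s_iz_j\le Y^2\,\mathbf 1\{|g_i|\le Y\}. \tag{24}
$$
Either $Y\le2|g_i-g_j|$ or $Y\le4(\Xi_i+\Xi_j)$. Apply (23) in the first case and $\|\Xi_t\|\lesssim\varepsilon_t$ in the second.

*(c)* Here each $L^p$ norm of $Y$ is $O_p(\varepsilon_t)$, and $g_i$ has bounded density. In (24), the event $Y\le\varepsilon_t^{0.97}$ contributes $O(\varepsilon_t^{2.91})$. Its complement contributes at most $\mathbb E[Y^{32}]/\varepsilon_t^{29.1}\lesssim\varepsilon_t^{2.9}$. ∎

### Proof of Theorem 6.3 (optimality)

If $u\perp H_k$, then $\ell u$ is centered and independent of $\mathcal F_{k+1}$. Hence $\ell^*H_k\subseteq H_k$, and $FH_k\subseteq H_{k+1}$. Projections and coordinatewise maps preserve $H_k$. A vector of depth $t$ therefore lies in $H_t$. Apply Proposition 4.4(a) and Lemma 4.1(c). ∎

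### Proof of Theorem 6.2 (power law)

The two limits are instances of Proposition 4.4(a).

*Distance.* The lower bound in (i) is Theorem 6.3. For the upper bound, put $U_t=\mathcal E_t^\star+c_1\varepsilon_t^2$, so that $U_t\asymp\delta_t^2+\varepsilon_t^2$. By convexity,
$$\varepsilon_{t+1}^2\le\bar\rho\,\varepsilon_t^2+\|w_t\|^2/(1-\bar\rho).$$
For $c_1$ small, (5) and Lemma 6.1(a) give
$$
U_t-U_{t+1}\ \gtrsim\ \varepsilon_t^2+\varepsilon_{t+1}^2+\langle s^\star,z_{t+\omega}\rangle\ \gtrsim\ \varepsilon_t^2+\delta_t^3\ \gtrsim\ U_t^{3/2}.
$$
Here we used that $\varepsilon_t$ is bounded and that $|\delta_{t+1}-\delta_t|\lesssim\varepsilon_{t+1}$. Thus $U_{t+1}^{-1/2}\ge U_t^{-1/2}+c$, and
$$
\delta_t^2+\sum_{j\ge t}\varepsilon_j^2\lesssim U_t\lesssim t^{-2}. \tag{25}
$$
This proves (i).

*Residual, upper bound.* Let $\mathcal E_t^{(k)}$ be the energy of
$$(z_{t+k}-z_t,\ \mu_{t+k}-\mu_t,\ \sigma_{t+k}-\sigma_t).$$
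Its term $\mathcal W_t$ is a fixed linear combination of products $\langle s_i,z_j\rangle$ with $i,j\in\{t,t+1,t+k,t+k+1\}$.

Take $k=1$. Since $\mu_{t+1}-\mu_t=\beta w_t$, Lemmas 4.2 and 6.1(c) give
$$
\|w_t\|^2\lesssim\mathcal E^{(1)}_t\lesssim\varepsilon_{t+1}^2,\qquad\mathcal E^{(1)}_{t+1}\le\mathcal E^{(1)}_t+C\varepsilon_{t+2}^{2.9}.
$$
Sum the last inequality from a starting time in $[t/2,t]$, and average over that time. By (25),
$$
\|w_t\|^2\lesssim t^{-3}+t^{-2}\sup_{j\ge t/2}\varepsilon_j^{0.9}. \tag{26}
$$
A polynomial bound on $\|w_t\|$ passes to $\varepsilon_t$. From (25) we have $\varepsilon_t\lesssim t^{-1}$, so (26) gives $\varepsilon_t\lesssim t^{-1.45}$. Since $0.9\cdot1.45>1$, a second application gives
$$
\varepsilon_t\lesssim t^{-3/2}. \tag{27}
$$
By (6), $r_t\lesssim t^{-3/2}$.

*Residual, sharpness.* The lower bound in (4) and Lemma 6.1(b) give a constant $C_1$, independent of $k$, such that
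$$
\mathcal E^{(k)}_{t+1}\ge\mathcal E^{(k)}_t-C_1\big(\mathcal E^{(k)}_t\big)^{3/2}-C_1\big(\varepsilon_{t+1}^2+\varepsilon_{t+k+1}^2\big). \tag{28}
$$
By (i), there is an integer $K_0$ such that $\delta_{2T}-\delta_{(2+K_0)T}\gtrsim1/T$ for all $T$. Take $k=K_0T$. We can then fix $\alpha>0$, independent of $T$, with
$$\mathcal E^{(k)}_{2T}\ge\frac{\alpha}{(2T)^2},\qquad C_1\sqrt\alpha\le\frac12 .$$

Suppose $r_t\le c_0t^{-3/2}$ throughout $[T,T^2]$. Since $b+2\eta\omega<1$, inequality (7) gives $\varepsilon_t\le C_2c_0t^{-3/2}$ on $[2T,T^2]$. This holds once $T$ is large in terms of $c_0$, and $C_2$ does not depend on $c_0$. Choose $c_0$ with $2C_1C_2^2c_0^2\le\alpha/2$.

For large $T$, all the values $\mathcal E_t^{(k)}$ with $t\ge2T$ lie in the range where $x-C_1x^{3/2}$ is increasing. If $\mathcal E^{(k)}_t\ge\alpha/t^2$ and $2T\le t\le T^2-k-1$, then (28) gives
$$
\mathcal E^{(k)}_{t+1}\ge\frac{\alpha}{t^2}-\frac{\alpha}{t^3}\ge\frac{\alpha}{(t+1)^2}.
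$$
By induction, $\mathcal E^{(k)}_t\ge\alpha/t^2$ at $t=\lfloor T^2/2\rfloor$. At that time, however,
$$
\mathcal E^{(k)}_t\lesssim\Big(\sum_{j=t}^{t+k}\varepsilon_j\Big)^2\lesssim\frac{c_0^2T^2}{t^3}\lesssim\frac{c_0^2}{t^2}.
$$
This is a contradiction when $c_0$ is small enough, which proves (ii).

*Saddle gap.* Corollary 5.3 gives $f_t\ge-\Xi_t$. By Proposition 4.4(b),
$$
\operatorname{NashConv}(z_t^{(n)})\le2\max_i\big(-f^{(n)}_t\big)_i\le2\max_i\Xi_t(\zeta_i)+o_{\mathbb P}\big(\sqrt{\log n}\big).
$$
For fixed $t$, the variable $\Xi_t$ involves finitely many standard Gaussians. With probability tending to one, all their $2n$ copies have absolute value at most $2\sqrt{\log n}$. The right side is then at most $C\varepsilon_t\sqrt{\log n}$.

Each of $A\mathbf 1$ and $A^\top\mathbf 1$ has independent standard Gaussian entries, so
$$\operatorname{NashConv}(z_0^{(n)})=(2+o_{\mathbb P}(1))\sqrt{2\log n}.$$
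Together with (27), this proves (iii). ∎
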